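# Communication trade-offs for unsynchronized distributed SGD: one exchange per machine is enough

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed SGD is usually described as a compromise between *one-shot averaging*, where each machine communicates once, and *mini-batch averaging*, which is more accurate but communicates at every step. We show that, as far as the number of messages is concerned, this compromise is caused by synchronization. In our method each of $P$ machines downloads a few vectors once and uploads once, at staggered times. For smooth convex losses, with two gradient evaluations per sample, it attains the optimal rate of methods with unlimited communication, up to logarithms that do not affect the noise term. In time $N$, a synchronized method needs about $\min(P,N)$ exchanges per machine to do the same. For strongly convex objectives we recover the Polyak–Ruppert variance with its exact constant. We also prove that local phases of many different lengths are necessary: with $m$ lengths, the best worst-case speedup is $P^{m/(m+1)}$ up to logarithms.

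## 1 Introduction

Let $F:\mathbb R^d\to\mathbb R$ be a convex function that we can only observe through noisy gradients. Stochastic gradient descent (SGD) minimizes it by the recursion
$$w_t=w_{t-1}-\eta_t\,g_t(w_{t-1}),$$
and averaging its iterates gives a statistically efficient estimator (Polyak and Juditsky, 1992). With $P$ machines running for $N$ steps, $T=PN$ gradients become available. The aim is to obtain the accuracy of $T$ gradients while exchanging few messages.

One-shot averaging (**OSA**) merges $P$ independent runs at the end. Mini-batch averaging (**MBA**) merges them after every step, and Local-SGD merges them $C$ times. Patel and Dieuleveut (2019) asked how large $C$ must be for Local-SGD to equal MBA when $P$ and $T$ grow together. For convenience, they let all machines perform the same number of local steps. The minimax theory developed since then keeps this convention, and within it the trade-off is real: the number of rounds must grow polynomially.

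We show that dropping the convention changes the answer. Our results are as follows.

1) We introduce *Staggered-SGD*, which exchanges no more messages than OSA. It attains the rate of accelerated MBA for all $P$ and $N$, up to logarithms (Theorem 1). A version for non-smooth losses follows (Corollary 2).

2) We prove lower bounds for arbitrary randomized protocols (Theorem 3). Synchronized protocols need about $\min(P,N)$ times more messages. With one exchange per machine, a logarithmic loss is unavoidable.

3) We determine the value of unequal phases. With $m$ distinct phase lengths, the optimal speedup is $P^{m/(m+1)}$ up to logarithms (Theorem 3 and Proposition 4).

4) In the strongly convex case we reach the Polyak–Ruppert variance with constant $1+\varepsilon$ (Theorem 5). This includes both settings of Patel and Dieuleveut, with their oracle of one gradient per sample.

Section 2 gives the model, the algorithm, earlier work and the assumptions. Sections 3 and 4 state the results. All proofs are in the supplementary material.

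## 2 Algorithms and setting

We write $w^\star$ for a minimizer of $F$, $w_0$ for the starting point, and
$$\delta(w)=F(w)-F(w^\star),\qquad D(u,v)=F(u)-F(v)-\langle F'(v),u-v\rangle .$$
Throughout, $T=PN$, $Q=\min(P,N)$ and $\ell=\log_2(2Q)$. The symbol $\lesssim$ hides absolute constants.

### 2.1 Staggered-SGD algorithm

**Phases and protocols.** There are $P$ machines and a server that cannot query gradients. A gradient evaluation takes one unit of time. Vector arithmetic and transmissions take no time; we count transmissions separately.

In a *phase* of length $k$, one machine downloads a message, evaluates up to $k$ gradients one after another, and uploads a message $k$ time units after it started. The download may depend on everything uploaded so far. A *protocol* has a schedule of phases, fixed in advance and contained in $[0,N]$, in which the phases of any one machine do not overlap. At the end the server outputs a point $\hat w$.

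A protocol is *single-phase* if each machine has at most one phase. It is *$C$-synchronized* if time is cut into $C$ intervals and every machine has one phase per interval. A *chain* is a sequence of phases, each ending no later than the next one starts. The *depth* of a protocol is the largest number of phases in a chain.

**One epoch.** The algorithm calls two procedures: $\mathsf G(u)$ estimates $F'(u)$, and $\Delta(u,v)$ estimates $F'(u)-F'(v)$. By default $\mathsf G(u)=g(u)$ and $\Delta(u,v)=g(u)-g(v)$ for a fresh sample $g$. Each call is allotted two time units.

An epoch has integer parameters $J\ge0$, $q\ge2$, $K\ge1$, $b\ge 1$, a real parameter $\Lambda>0$, and an input point $s$. It performs $n=Kq^J$ steps. At *level* $j\in\{-1,0,\dots,J\}$, these steps are grouped into consecutive *blocks* of $n_j$ steps, where $n_{-1}=1$ and $n_j=Kq^j$ for $j\ge0$. With $L$ a smoothness constant, set
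$$a=8(J+1)q^{-J},\qquad W=a+\sum_{j=0}^Jq^{-j},\qquad \gamma_j=\frac{16La^2}{n_j}\ \ (j<J),\qquad \gamma_J=a\Lambda .$$
The batch sizes are $b_{-1}=1$, $b_j=Kq^{2j+1}$ for $0\le j<J$, and $b_J=b$.

> **Epoch.** Set the snapshots $s_0=\dots=s_J=s$ and the centers $c_{-1}=\dots=c_J=w_0$. For $t=1,\dots,n$:
>
> 1. Set $s_{-1}=y_t=\big(a\,c_{-1}+\sum_{j\ge0}q^{-j}s_j\big)/W$.
> 2. For each level $j$ whose block starts at $t$, let $v_j$ be the mean of $b_j$ calls to $\Delta(s_j,s_{j+1})$, or to $\mathsf G(s_J)$ if $j=J$.
> 3. Set $z_t=\arg\min_z\sum_{j=-1}^J\big(a\langle v_j,z\rangle+\frac{\gamma_j}2\|z-c_j\|^2\big)$ and $x_t=\big(az_t+\sum_{j\ge0}q^{-j}s_j\big)/W$.
> 4. For each level $j$ whose block ends at $t$, replace $c_j$ by the mean of $z$ over that block. If $j\ge0$, also replace $s_j$ by the mean of $x$ over that block.
>
> Output $s^+=\frac1n\sum_t x_t$.

**Distributing an epoch.** The $K$ steps of a level-0 block are run by one new machine. It downloads the four vectors
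$$c_{-1},\qquad s_0,\qquad \textstyle\sum_{j\ge0}q^{-j}s_j,\qquad \sum_{j\ge0}(\gamma_jc_j-av_j),$$
and uploads the last $z$ and the mean of $z$. These suffice for the server to perform step 4.

For $0\le j<J$, each $v_j$ is computed in parallel by $q^{j+1}$ new machines, each making $Kq^j$ calls. The other levels wait in the meantime. Apart from the top batch $v_J$, an epoch therefore uses
$$q^J+Jq^{J+1}\ \text{ machines}\qquad\text{and}\qquad 2(J+1)Kq^J\ \text{ time units}.\tag{1}$$
No machine is used twice. *Staggered-SGD* runs such epochs with $q=2$ and increasing $J$; its parameters are given in Appendix C.

**Link with classical algorithms.** OSA is both single-phase and 1-synchronized. Local-SGD is $C$-synchronized, and MBA is $N$-synchronized. Table 1 compares them.

| Protocol | Phases per machine | Worst-case excess risk |
|---|---|---|
| OSA | $1$ | at least $P$ |
| Any $C$-synchronized protocol | $C$ | at least $P/C$ |
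| Accelerated MBA | $N$ | $1$ |
| Best single-phase protocol with $m$ lengths | $1$ | $P^{1/(m+1)}$ |
| Staggered-SGD | $1$ | $1$ |

*Table 1: Risk in units of $L\|w_0-w^\star\|^2/T$, up to logarithms, when $P\le N$ and the noise vanishes at $w^\star$.*

### 2.2 Related work

**One-shot averaging.** OSA was analyzed by Zinkevich et al. (2010), Zhang et al. (2013), Patel and Dieuleveut (2019) and Spiridonoff et al. (2021). Guarantees that match the centralized rate require additional regularity and a limited number of machines.

**Mini-batch averaging.** Following Dekel et al. (2012), Woodworth and Srebro (2021) showed that accelerated MBA has excess risk of order
$$\frac{\sigma B}{\sqrt T}+\frac{LB^2}{T}+\frac{LB^2}{N^2}\tag{2}$$
for smooth convex losses, in the notation of Section 2.3. Their lower bound and that of Woodworth et al. (2018) show that (2) is optimal, whenever it is below the trivial bound $LB^2$.

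**Synchronized methods.** Shamir and Srebro (2014) asked whether optimal sample complexity, linear speedup and little communication can be had together. Stich (2019) and Yuan and Ma (2020) reduced the number of rounds, and Woodworth et al. (2021) found the minimax rate for oracles of bounded variance.

The closest work is that of Novoselov et al. (2026). For $L$-smooth convex losses with a common minimizer and reusable samples, they prove that the minimax risk with $C$ equal rounds is $LB^2(1/(NC)+1/T)$ up to logarithms. Attaining (2) in that model thus takes about $Q$ exchanges per machine. Asynchrony has mostly been studied as a response to unequal machine speeds (see Begunov and Tyurin, 2026). Our machines are identical, and we stagger them by design.

**Techniques.** Snapshots come from SVRG (Johnson and Zhang, 2013). Lee et al. (2015) and Cutkosky and Busa-Fekete (2018) run its inner loop on one machine, but involve all machines in every snapshot gradient. Nested snapshots were used for non-convex problems by Zhou et al. (2018). The pull towards a snapshot is the Katyusha momentum of Allen-Zhu (2017), and sums of proximal terms on several timescales appear in Zhang and Jaillet (2025).

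Theorem 5 uses recursive regularization (Allen-Zhu, 2018; Foster et al., 2019) and an objective tilted by one large batch (Frostig et al., 2015; Jordan et al., 2019). Our lower bounds use the Bernoulli-masked losses of Novoselov et al. (2026), a relative of the rarely informative oracle of Woodworth et al. (2021).

### 2.3 Assumptions

The first two assumptions hold unless stated otherwise.

**A1 (Convexity and smoothness).** $F$ is convex and $L$-smooth, and $\|w_0-w^\star\|\le B$ with $B>0$.

**A2 (Oracle).** The samples are i.i.d. random fields $g$ with $\mathbb E\,g(w)=F'(w)$ and $\mathbb E\|g(w^\star)\|^2\le\sigma^2$.

The others are invoked as needed.

**A3 (Smooth convex losses).** Almost surely $g=f'$ with $f$ convex and $L$-smooth. A sample may be evaluated at two points, both chosen before it is drawn.

**A4 (Strong convexity).** $F$ is $\mu$-strongly convex. We set $\kappa=L/\mu$.

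**Q1 (Quadratic objective).** $F$ is quadratic with Hessian $H\succeq\mu I$ for some $\mu>0$. Almost surely $\|g(u)-g(v)\|^2\le L\langle g(u)-g(v),u-v\rangle$ for all $u,v$.

**A5 (Lipschitz Hessian and bounded variance).** $F''$ is $M$-Lipschitz, and $\mathbb E\|g(w)-F'(w)\|^2\le\sigma^2$ for all $w$.

A3 covers least squares and logistic regression with bounded features. Under Q1 or A5, our protocols evaluate each sample at only one point. These two cases contain the two sets of assumptions in the Local-SGD theorem of Patel and Dieuleveut (2019). Protocols may depend on the constants in the assumptions.

## 3 Main results

**Sketch of the proof.** With the convention $s_{J+1}=w^\star$,
$$F'(y_t)=\sum_{j=-1}^{J}\big(F'(s_j)-F'(s_{j+1})\big),$$
and $v_j$ estimates the $j$-th term. Its error stays frozen for $Kq^j$ steps. The proximal term at $c_j$ limits how far this error can move the iterate. The weight $q^{-j}$ on $s_j$ creates a negative Bregman term, which absorbs the error once the batch has size $Kq^{2j+1}$.

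Such a batch takes $q^{j+1}$ machines and is needed $q^{J-j}$ times. Every level thus consumes the same number of machines, and there are only $O(\ell)$ levels. Because snapshots and centers are block means, the costs of the levels add up. Nesting accelerated solvers as black boxes would instead lose a factor at every level.

### 3.1 Convergence of Staggered-SGD

In all our upper bounds, a message consists of a bounded number of vectors and scalars.

**Theorem 1.** *Assume A3 or Q1. For all $P,N\ge1$ there is a single-phase protocol with*
$$\mathbb E\,\delta(\hat w)\lesssim\frac{\sigma B}{\sqrt T}+\ell^4\Big(\frac{LB^2}{T}+\frac{LB^2}{N^2}\Big).$$

**Interpretation.** This is the optimal rate (2), obtained with the message count of OSA. The noise term has no logarithmic factor. The theorem needs no third derivative and no relation between $P$ and $N$. It includes badly conditioned problems, where $LB^2/T$ dominates and synchronized methods communicate most.

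That regime also arises when a non-smooth loss, such as the hinge loss, is smoothed.

**Corollary 2.** *In place of A1 and A2, let $F=\mathbb Ef$ with $f$ convex and $\Gamma$-Lipschitz, and let $\|w_0-w^\star\|\le B$. Suppose the proximal map of a sample can be evaluated at two points, in one time unit each. Then a single-phase protocol achieves*
$$\mathbb E\,\delta(\hat w)\lesssim\ell^2\,\Gamma B\Big(\frac1{\sqrt T}+\frac1N\Big).$$

Up to $\ell^2$, this is the lower bound of Woodworth et al. (2018) for proximal oracles with unlimited communication.

### 3.2 What a schedule must look like

**Theorem 3.** *Fix $P$ and $N$, and let $d$ be large enough. Consider any protocol, possibly randomized and with messages of unlimited size. Let $\mathcal E$ be its worst-case value of $\mathbb E\,\delta(\hat w)$ under A1–A3 with $\sigma=0$.*

1. *If its depth is at most $C\le N$, then $\mathcal E\gtrsim\dfrac{LB^2}{NC\log^2(4PC)}$.*
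2. *If it is single-phase with at most $m$ distinct phase lengths and $P\le N$, then $\mathcal E\gtrsim\dfrac{LB^2}{T}\cdot\dfrac{P^{1/(m+1)}}{\log^2(4P)}$.*
3. *If it is single-phase and $P\le N$, then $\mathcal E\gtrsim\dfrac{LB^2\log(2P)}{T}$.*

**Proposition 4.** *Assume A3, $\sigma=0$ and $P\le N$. For each $m\ge1$, a single-phase protocol with at most $m$ distinct phase lengths achieves*
$$\mathbb E\,\delta(\hat w)\le C_m\,\frac{LB^2}{T}\,P^{1/(m+1)}\log^2(2T),$$
*where $C_m$ depends only on $m$.*

**Interpretation.** By part 1, a synchronized protocol as accurate as Theorem 1 needs $Q$ rounds, up to logarithms. For $P=N$ it makes about $T$ uploads, while Staggered-SGD makes at most $\sqrt T$. Part 1 also marks the limit of our gain. Any protocol of this accuracy contains a chain of about $Q$ exchanges, so we save bandwidth and not latency.

Part 2 and Proposition 4 show that shifting the starting times is not enough. With equal phase lengths, the best speedup over one machine is $\sqrt P$. With two lengths it is $P^{2/3}$, and so on. Part 3 shows that the factor $\ell^4$ cannot be replaced by a constant.

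**Novelty and proofs.** Part 1 is the bound of Novoselov et al. (2026), restated for arbitrary schedules. To our knowledge the other statements are new. Theorem 1, Corollary 2 and Proposition 4 are proved in Appendix C, and Theorem 3 in Appendix D.

## 4 Main results: strongly convex setting

Patel and Dieuleveut measure the error by $\|F''(w^\star)(\hat w-w^\star)\|^2$, whose efficient value is $\sigma^2/T$. We bound $\|F'(\hat w)\|^2$. The two quantities agree to first order, and they coincide for quadratics.

**Theorem 5.** *There is an absolute constant $c$ for which the following holds. Assume A4 and one of A3, Q1, A5. Put $T_0=0$ in the first two cases and $T_0=M^2\sigma^2/\mu^4$ in the third. For $\varepsilon\in(0,1]$, let*
$$h=\lceil\log_2(2T)\rceil,\qquad \Pi=\frac{c\,h^8}{\varepsilon^6},\qquad Z=\frac{\sigma^2}{T}+\frac{\|F'(w_0)\|^2}{T^3}.$$
*If $P\ge32h/\varepsilon$ and $\min(T,N^2)\ge\Pi(\kappa+\Pi T_0)$, then a single-phase protocol achieves*
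$$\mathbb E\|F'(\hat w)\|^2\le(1+\varepsilon)Z .$$
*Under A3 or Q1, there is moreover a fixed set of $b\ge(1-\varepsilon)T$ samples with*
$$\mathbb E\Big\|F'(\hat w)+\frac1b\sum_{i=1}^bg_i(w^\star)\Big\|^2\le\varepsilon^2Z .$$

**Interpretation and comparison.** The OSA bound of Patel and Dieuleveut is of order $\sigma^2/T$ only if $P^3M^2\sigma^2/\mu^4\lesssim N$. Their MBA bound needs $T\gtrsim\kappa^2+M^2\sigma^2/\mu^4$ and $N\gtrsim\kappa$. Under A3 or Q1, Theorem 5 needs only $T\gtrsim\kappa$ and $N\gtrsim\sqrt\kappa$, up to logarithms. These are the sample size and the time required just to shrink the initial error by a constant factor (Woodworth and Srebro, 2021).

**Asymptotic regime, $P,T\to\infty$.** Fix a problem satisfying A4 and either A3 or Q1, with Hessian $H$ at $w^\star$ and $\Sigma=\operatorname{Cov}g(w^\star)$. Suppose that $P/\log T\to\infty$ and $N/\log^4T\to\infty$, and let $\varepsilon\to0$ slowly. The last display, the central limit theorem and the delta method give
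$$\sqrt T(\hat w-w^\star)\Rightarrow\mathcal N(0,H^{-1}\Sigma H^{-1}).$$
This is the Polyak–Ruppert limit, with up to $T/\mathrm{polylog}(T)$ machines that each communicate once. Theorem 5 is proved in Appendix E.

## 5 Conclusion

The accuracy of mini-batch averaging and the message count of one-shot averaging can be had together. This requires staggered local phases whose lengths are spread over many scales.

Some questions remain. The optimal logarithmic factor in the $LB^2/T$ term lies between $\ell$ and $\ell^4$. We do not know whether Theorem 1 holds for non-quadratic losses with one evaluation per sample. We have also assumed known constants and identically distributed data.

---

# Supplementary material

Appendix A puts the three oracles into a common form, and Appendix B analyzes one epoch. Appendices C, D and E prove the convex upper bounds, the lower bounds and Theorem 5, respectively. For a random vector $X$ we write $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$ and $\operatorname{sd}X=\|X-\mathbb EX\|_2$.

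## A. A common form for the oracles

A convex $L$-smooth function $F$ has an *$(L,\sigma,\vartheta)$-access with anchor $o\in\mathbb R^d$* if two conditions hold. First, there is a pseudo-metric $\rho$ such that
$$\rho(u,v)^2\le4L\big(D(u,y)+D(v,y)\big)\qquad\text{for all }u,v,y.\tag{S1}$$
Second, there are procedures $\Delta$ and $\mathsf G$, using fresh samples and at most two time units per call, such that
$$\operatorname{sd}\Delta(u,v)\le\rho(u,v),\qquad \|\mathbb E\Delta(u,v)-F'(u)+F'(v)\|\le\vartheta\rho(u,v),$$
$$\operatorname{sd}\mathsf G(u)\le\sigma+\rho(u,o),\qquad\|\mathbb E\,\mathsf G(u)-F'(u)\|\le\vartheta\rho(u,o).$$

**Lemma S1.** *With $\mathsf G=g$ and $o=w^\star$, the function $F$ has an $(\bar L,\sigma,\vartheta)$-access in each of the following cases:*

- *under A3, for any $\bar L\ge L$, with $\vartheta=0$;*
- *under Q1, for any $\bar L\ge4L$, with $\vartheta=0$;*
- *under A4 and A5, for any $\bar L\ge L$, with $\vartheta^2=M^2\sigma^2/(2\mu^2\bar L^2)$.*

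*In the first two cases, $\|g(u)-g(v)\|_2\le\rho(u,v)$.*

*Proof.* Write $x=u-v$, and let $g,\tilde g$ be independent samples. We take $\Delta=0$ when $x=0$.

*A3.* Let $\Delta=g(u)-g(v)$ and $\rho(u,v)=\|g(u)-g(v)\|_2$. For a convex $L$-smooth $f$, the quantity $\|f'(u)-f'(y)\|^2$ is at most $2L$ times the Bregman divergence of $f$ at $(u,y)$. Taking expectations gives $\rho(u,y)^2\le2LD(u,y)$. Both (S1) and the bound on $\operatorname{sd}\mathsf G$ now follow from the triangle inequality.

*Q1.* Let $\|x\|_H^2=\langle x,Hx\rangle$ and $\rho(u,v)=2\sqrt L\|x\|_H$. Since $D(u,y)=\frac12\|u-y\|_H^2$, (S1) holds with constant $\bar L$. Co-coercivity gives $\|g(u)-g(v)\|_2\le\sqrt L\|x\|_H$, and hence $\operatorname{sd}g(u)\le\sigma+\sqrt L\|u-w^\star\|_H$. Take
$$\Delta=\frac{g(w_0+\tau x)-\tilde g(w_0)}{\tau},\qquad\tau=\frac{2(\sigma+LB)}{\sqrt{L\mu}\,\|x\|},$$
where $w_0$ is always the point in A1. Then $\mathbb E\Delta=Hx$, and
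$$\operatorname{sd}\Delta\le\frac{2(\sigma+LB)}\tau+\sqrt L\|x\|_H\le\rho(u,v).$$

*A4 and A5.* Let $\rho(u,v)=\sqrt{\mu\bar L}\,\|x\|$, so that (S1) follows from strong convexity. Take
$$\Delta=\frac{g(v+\tau x)-\tilde g(v)}\tau,\qquad\tau=\max\Big(1,\frac r{\|x\|}\Big),\qquad r^2=\frac{2\sigma^2}{\mu\bar L}.$$
The variance is at most $2\sigma^2/\tau^2\le\rho(u,v)^2$. The bias equals $\int_0^1[F''(v+\theta\tau x)-F''(v+\theta x)]x\,d\theta$. Its norm is at most
$$\tfrac12M(\tau-1)\|x\|^2\le \tfrac12Mr\|x\|=\vartheta\rho(u,v).\qquad\blacksquare$$

## B. Convergence guarantee for one epoch

In Lemma S2 and Proposition S3, $F$ has an $(L,\sigma,\vartheta)$-access with anchor $o$, and $w_0$ is any starting point. We write $\rho_\star=\rho(o,w^\star)$, $\sigma_1=\sigma+\rho_\star$ and $d_0=\|w_0-w^\star\|$.

**Lemma S2.** *Suppose that*
$$\Lambda\ge\frac{128L(J+1)^2}{Kq^{2J}},\qquad\Lambda\ge384(J+1)L\vartheta^2,\qquad b\ge2Kq^{2J}.$$
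*Then the output of the epoch satisfies*
$$\mathbb E\,\delta(s^+)\le\frac{\delta(s)}8+\Lambda d_0^2+V,\qquad\text{where } V=\frac{2\sigma_1^2}{\Lambda b}+\frac{\vartheta^2\rho_\star^2}\Lambda .$$

*Proof.* By (S1), $\rho(u,v)\le\sqrt2L\|u-v\|$, so all iterates are square integrable. Fix a step $t$, and let $s_j,c_j,v_j$ denote the values used at that step. Put $s_{J+1}=w^\star$ and
$$\rho_j=\rho(s_j,s_{j+1}),\qquad\pi_j=q^{-j-1}\ \ (j<J),\qquad\pi_J=q^{-J},\qquad\Phi=\sum_{j=-1}^J\pi_j\rho_j^2 .$$

*Step 1: descent.* Let $\lambda(u)=F(u)-D(u,y_t)$ be the linearization of $F$ at $y_t$. We have $x_t-y_t=\frac aW(z_t-c_{-1})$ and $W\ge1$. Smoothness therefore gives
$$WF(x_t)\le a\lambda(z_t)+\sum_{j=0}^Jq^{-j}\lambda(s_j)+\frac{La^2}2\|z_t-c_{-1}\|^2 .$$
Here $\lambda(z_t)=\lambda(w^\star)+\langle F'(y_t),z_t-w^\star\rangle$.

Now apply (S1) with $y=y_t$ to each $\rho_j$. We have $D(s_{-1},y_t)=0$, $\pi_J\le a$, and $\pi_{j-1}+\pi_j\le2q^{-j}$ for $0\le j\le J$. Hence
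$$\frac\Phi{8L}\le\sum_{j=0}^Jq^{-j}D(s_j,y_t)+aD(w^\star,y_t).$$
Combining the two displays,
$$W\delta(x_t)-\sum_{j=0}^Jq^{-j}\delta(s_j)\le-\frac\Phi{8L}+a\langle F'(y_t),z_t-w^\star\rangle+\frac{La^2}2\|z_t-c_{-1}\|^2.\tag{S2}$$

*Step 2: the inner product.* The blocks are nested, so $s_j$, $s_{j+1}$ and $c_j$ have not changed since $v_j$ was computed. We can thus write
$$v_j=F'(s_j)-F'(s_{j+1})+\xi_j+e_j,$$
where $e_j$ is the bias and $\xi_j$ is centered given the history at the start of the block. With $e=\sum_je_j$, this gives $\sum_jv_j=F'(y_t)+\sum_j\xi_j+e$.

The optimality condition for $z_t$ yields
$$a\Big\langle\sum_jv_j,\,z_t-w^\star\Big\rangle=\sum_j\frac{\gamma_j}2\big(\|c_j-w^\star\|^2-\|z_t-w^\star\|^2-\|z_t-c_j\|^2\big).$$
By Young's inequality and $\gamma_J=a\Lambda$,
$$-a\langle\xi_j,z_t-w^\star\rangle\le-a\langle\xi_j,c_j-w^\star\rangle+\frac{a^2}{\gamma_j}\|\xi_j\|^2+\frac{\gamma_j}4\|z_t-c_j\|^2,$$
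$$-a\langle e,z_t-w^\star\rangle\le\frac a{2\Lambda}\|e\|^2+\frac{\gamma_J}2\|z_t-w^\star\|^2 .$$
The term $\langle\xi_j,c_j-w^\star\rangle$ has mean zero. Also $La^2/2\le\gamma_{-1}/4$ and $c_J=w_0$. The expectation of the right side of (S2) is therefore at most
$$\mathbb E\Big[-\frac\Phi{8L}+\sum_j\frac{a^2\|\xi_j\|^2}{\gamma_j}+\frac{a\|e\|^2}{2\Lambda}\Big]+\frac{a\Lambda}2d_0^2+\sum_{j<J}\frac{\gamma_j}2\,\mathbb E\big[\|c_j-w^\star\|^2-\|z_t-w^\star\|^2\big].\tag{S3}$$

*Step 3: variance and bias.* For $j<J$ we have $n_j/b_j=\pi_j$, so
$$\frac{a^2}{\gamma_j}\mathbb E\|\xi_j\|^2\le\frac{\pi_j\,\mathbb E\rho_j^2}{16L}.$$
At the top level, $\rho(s_J,o)\le\rho_J+\rho_\star$. The hypotheses give $\Lambda b\ge256L(J+1)$, so
$$\frac{a^2}{\gamma_J}\mathbb E\|\xi_J\|^2\le\frac{2a}{\Lambda b}\big(\mathbb E\rho_J^2+\sigma_1^2\big)\le\frac{\pi_J\,\mathbb E\rho_J^2}{16L}+\frac{2a\sigma_1^2}{\Lambda b}.$$
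For the bias, $\|e\|\le\vartheta(\rho_\star+\sum_j\rho_j)$. Since $\sum_j1/\pi_j\le3q^J$, Cauchy–Schwarz gives $(\sum_j\rho_j)^2\le3q^J\Phi$. Hence
$$\frac{a\|e\|^2}{2\Lambda}\le\frac{24(J+1)\vartheta^2}\Lambda\Phi+\frac{a\vartheta^2\rho_\star^2}\Lambda\le\frac\Phi{16L}+\frac{a\vartheta^2\rho_\star^2}\Lambda .$$
The first expectation in (S3) is thus at most $aV$.

*Step 4: summation.* In every block after the first, $s_j$ (for $j\ge0$) and $c_j$ are means over the preceding block. Jensen's inequality and nonnegativity give
$$\sum_tq^{-j}\delta(s_j)\le K\delta(s)+q^{-j}\sum_t\delta(x_t),\qquad\sum_t\big(\|c_j-w^\star\|^2-\|z_t-w^\star\|^2\big)\le n_jd_0^2 .$$
Summing (S2) over $t$, we obtain
$$a\sum_t\mathbb E\,\delta(x_t)\le(J+1)K\delta(s)+\Big(8La^2(J+1)+\frac{an\Lambda}2\Big)d_0^2+anV .$$
Divide by $an=8(J+1)K$, and note that $8La(J+1)/n=64L(J+1)^2/(Kq^{2J})\le\Lambda/2$. Convexity of $\delta$ completes the proof. $\blacksquare$

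## C. Proofs of the upper bounds in the convex setting

### C.1 Combining epochs

**Proposition S3.** *There is an absolute constant $c_0\ge1$ such that, for any $\Lambda\ge c_0L\big(\ell^4/(NQ)+\ell\vartheta^2\big)$, a single-phase protocol achieves*
$$\mathbb E\,\delta(\hat w)\le c_0\Big(\Lambda d_0^2+\frac{\sigma^2}{\Lambda T}+\Big(\frac1T+\vartheta^2\Big)\frac{\rho_\star^2}\Lambda\Big).$$
*Its parameters depend only on $L,\Lambda,P,N$.*

*Proof.* Take $q=2$. Consider epochs $i=0,\dots,I$, each fed the output of the previous one. All of them initialize their centers at $w_0$. Give epoch $i$ the parameter $4^{I-i}\Lambda'$ and a top batch of size at least $4^{i-I}b'$. If Lemma S2 applies to each epoch, summing geometric series gives
$$\mathbb E\,\delta(\text{output})\le8^{-I}\,\mathbb E\,\delta(\text{input})+2\Lambda'd_0^2+\frac{4\sigma_1^2}{\Lambda'b'}+\frac{2\vartheta^2\rho_\star^2}{\Lambda'}.\tag{S4}$$
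Below, every epoch has parameter at least $\Lambda$ and satisfies $J+1\le\ell$. The condition on $\vartheta$ in Lemma S2 therefore always holds.

*A serial run.* Let $K=4^I$ and $\Lambda'\ge\max(\Lambda,128L/K)$. Starting from $w_0$, give epoch $i$ the values $(0,\,4^i,\,2\cdot4^i)$ for $(J,K,b)$. One machine can run all these epochs in a single phase of length $8K$, doing the server's work itself. Since $\delta(w_0)\le Ld_0^2/2$, (S4) gives
$$\mathbb E\,\delta(\text{output})\lesssim\Lambda'd_0^2+\frac{\sigma_1^2}{\Lambda'K}+\frac{\vartheta^2\rho_\star^2}{\Lambda'}.\tag{S5}$$

*The case $Q<32$.* If $N<32$, then $\Lambda\gtrsim L$ and we output $w_0$. Otherwise $P<32\le N$. We then use the serial run with $\Lambda'=\Lambda$ and $K$ the largest power of 4 such that $8K\le N$. This is valid for large $c_0$, and it suffices because $K\gtrsim T$.

*The case $Q\ge32$.* Let $J$ be the largest integer with $32(J+1)2^J\le Q$. Let $K$ be the largest power of 4 with $32(J+1)2^JK\le N$. By maximality,
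$$Q<128(J+1)2^J,\qquad N<128(J+1)2^JK.\tag{S6}$$
For large $c_0$, this implies $\Lambda\ge128L(J+1)^2/(K4^J)$.

Run epochs $i=0,\dots,J$, where epoch $i$ has top level $i$, base length $K$ and parameter $4^{J-i}\Lambda$. Its top batch is computed by $\lfloor2^{i-J-3}P\rfloor$ new machines, each making $\lfloor2^{i-J-3}N\rfloor$ calls. The size of this batch is at least $2K4^i$, and at least $4^{i-J}T/256$. So (S4) holds with $I=J$, $\Lambda'=\Lambda$ and $b'=T/256$.

It remains to choose the input.

- If $N\le P$, then (S6) forces $K=1$. We use $w_0$, for which $8^{-J}\delta(w_0)\le\Lambda d_0^2$.
- If $N>P$, we use the output of the serial run with this $K$ and $\Lambda'=4^J\Lambda$. By (S6), $T\lesssim(J+1)^24^JK$. Multiplying (S5) by $8^{-J}$ then gives a bound of order $\Lambda d_0^2+\sigma_1^2/(\Lambda T)+\vartheta^2\rho_\star^2/\Lambda$.

In both cases the claimed bound follows from $\sigma_1^2\le2\sigma^2+2\rho_\star^2$.

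Finally, by (1), the number of machines is at most
$$1+\sum_{i=0}^J(2i+1)2^i+\frac P4\le4(J+1)2^J+\frac P4\le P .$$
The time is at most
$$8K+\sum_{i=0}^J2(i+1)2^iK+\frac N2\le12(J+1)2^JK+\frac N2\le N.\qquad\blacksquare$$

### C.2 Proof of Theorem 1

By Lemma S1, $F$ has a $(4L,\sigma,0)$-access with $\rho_\star=0$. Apply Proposition S3 with
$$\Lambda=\max\Big(\frac{4c_0L\ell^4}{NQ},\ \frac\sigma{B\sqrt T}\Big),$$
and use $1/(NQ)\le1/T+1/N^2$. $\blacksquare$

### C.3 Proof of Corollary 2

If $\sqrt{NQ}<\ell^2$, output $w_0$, whose excess risk is at most $\Gamma B$. Otherwise put $L=\Gamma\sqrt{NQ}/(B\ell^2)\ge\Gamma/B$.

The Moreau envelope $f_L(w)=\min_y\{f(y)+\frac L2\|w-y\|^2\}$ is convex and $L$-smooth. Its gradient has norm at most $\Gamma$ and costs one proximal evaluation. It also satisfies $f_L\le f\le f_L+\Gamma^2/(2L)$.

Let $\mathcal B$ be the ball of radius $B$ around $w_0$, and define
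$$\tilde f=f_L+\tfrac L2\operatorname{dist}(\cdot,\mathcal B)^2,\qquad\tilde F=\mathbb E\tilde f .$$
Then $\tilde f$ is convex and $2L$-smooth, and $\tilde F$ is coercive. At a minimizer $\tilde w$ of $\tilde F$, stationarity gives $L\operatorname{dist}(\tilde w,\mathcal B)\le\Gamma$, so $\|\tilde w-w_0\|\le2B$. It also gives $\|\tilde f'(\tilde w)\|_2=\operatorname{sd}f_L'(\tilde w)\le\Gamma$.

We have $F\le\tilde F+\Gamma^2/(2L)$ and $\tilde F(\tilde w)\le F(w^\star)$. Theorem 1 applied to $\tilde F$ therefore yields
$$\mathbb E\,\delta(\hat w)\lesssim\frac{\Gamma^2}L+\frac{\Gamma B}{\sqrt T}+\frac{\ell^4LB^2}{NQ}\lesssim\frac{\ell^2\,\Gamma B}{\sqrt{NQ}}.\qquad\blacksquare$$

### C.4 Proof of Proposition 4

Let $h=\lceil\log_2(2T)\rceil$ and $q=\lfloor(P/(4mh))^{1/(m+1)}\rfloor$. If $q<2$, then $P=O_m(h)$. Theorem 1 on one machine then gives risk $O(LB^2/N)$, which suffices.

Otherwise let $K=\lfloor N/(6mhq^m)\rfloor$. We have $K\ge1$ because $N\ge P\ge8mhq^m$. Starting from $w_0$, run $h$ consecutive epochs with
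$$J=m,\qquad b=2Kq^{2m},\qquad\Lambda=\frac{128L(m+1)^2}{Kq^{2m}} .$$
Compute each top batch on $2q^{m+1}$ machines making $Kq^{m-1}$ calls each. The only phase lengths are then $2Kq^j$ for $0\le j<m$.

By (1), an epoch takes at most $4mq^{m+1}$ machines and $6mKq^m$ time units, so the $h$ epochs fit in the budget. Lemma S2 bounds the risk by
$$8^{-h}LB^2+2\Lambda B^2=O_m\Big(\frac{hLB^2}{Nq^m}\Big)=O_m\Big(\frac{h^2LB^2}{NP^{m/(m+1)}}\Big).\qquad\blacksquare$$

## D. Proofs of the lower bounds

### D.1 Parallel queries to an exact gradient

The next lemma is known (Nemirovski, 1994; Woodworth et al., 2018; Diakonikolas and Guzmán, 2019). We include a proof that allows queries of unbounded norm.

**Lemma S4.** *Fix $L_0,B>0$ and integers $R\ge0$ and $T\ge1$. For large enough $d$, there is a random convex $L_0$-smooth function on $\mathbb R^d$, with a minimizer within $B$ of $w_0$, that has the following property. Every randomized algorithm making $R$ rounds of at most $2T$ exact gradient queries has $\mathbb E\,\delta(\hat w)\gtrsim L_0B^2/(R+1)^2$.*

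*Proof.* Let $r=R+1$ and $\gamma=1/(12r^{3/2})$. Let $u_1,\dots,u_r$ be a uniformly random orthonormal family. For $1\le i\le r$, define
$$\varphi_i(x)=\max\Big\{2\|x\|-3,\ \max_{j\le i}\big(\langle u_j,x\rangle-4j\gamma\big)\Big\},\qquad F_i(x)=\min_y\Big\{\varphi_i(y)+\frac{\|x-y\|^2}\gamma\Big\}.$$
Since $\varphi_i$ is convex and 2-Lipschitz, the minimizing $y$ lies within $\gamma$ of $x$, and $F_i\ge\varphi_i-\gamma$.

The function $F=F_r$ is convex and $(2/\gamma)$-smooth, with the same minimum and minimizers as $\varphi_r$. Evaluating at $-\sum_ju_j/\sqrt r$ shows that $\min F\le-1/\sqrt r$. In particular, minimizers have norm at most $3/2$.

Call $x$ *$i$-good* if $\|x\|>4$, or if $|\langle u_j,x\rangle|\le\gamma$ for all $j\ge i$. For such $x$, we have $\varphi_r=\varphi_i$ on the ball of radius $\gamma$ around $x$. Indeed, in the first case the norm term dominates there, and in the second case the $i$-th linear term dominates all later ones. Hence $F'(x)=F_i'(x)$.

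Run the algorithm with round $i$ answered by $F_i'$, and regard its output as a query of round $r$. A query $x$ of round $i$ then depends only on $u_1,\dots,u_{i-1}$ and the algorithm's seed. If $\|x\|\le4$, the conditional mean of $\langle u_j,x\rangle^2$ is at most $16/(d-r)$ for every $j\ge i$. By Markov's inequality and a union bound, for large $d$ every query of every round $i$ is $i$-good with probability at least $1/2$.

On that event this run coincides with the run on $F$, and
$$\delta(\hat w)\ge\frac1{\sqrt r}-(4r+2)\gamma\ge\frac1{2\sqrt r}.$$
Translating and rescaling to smoothness $L_0$ and radius $B$ turns this gap into $L_0B^2/(108r^2)$. $\blacksquare$

### D.2 Proof of Theorem 3

**Reduction.** Fix $p\in(0,1]$, and let $F$ be convex and $pL$-smooth. Take $f=(\chi/p)F$ with $\chi\sim\mathrm{Bernoulli}(p)$. Then A1–A3 hold with $\sigma=0$.

Call a sample *marked* if $\chi=1$. Unmarked samples return zero. A phase of length $k$ uses at most $k$ samples, and we draw all $k$ marks in advance. Let $X$ be the largest number of marked samples in a chain of phases.

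Condition on the marks. The *rank* of a marked sample is the largest number of marked samples in a chain ending with its phase, counted up to and including that sample. Its query points depend only on the seed and on answers of smaller rank. The protocol is thus an algorithm making $X$ rounds of at most $2T$ exact gradient queries. The marks are independent of $F$, so Lemma S4 gives
$$\mathbb P(X\le R)\ge\tfrac12\quad\Longrightarrow\quad\mathcal E\gtrsim\frac{pLB^2}{(R+1)^2}.\tag{S7}$$

The number $Y$ of marks in a phase of length $k$ satisfies $\mathbb Ee^Y\le e^{2pk}$. So if there are at most $S$ phases, then with probability at least $3/4$ every phase satisfies
$$Y\le2pk+\log(4S).\tag{S8}$$
We also use that the lengths along a chain sum to at most $N$.

**Part 1.** The phases of one machine form a chain, so we may take $S=PC$. On (S8), $X\le2pN+C\log(4PC)$. Choose $p=C/N$ and apply (S7).

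**Part 2.** The phase lengths cut $[N/P,N]$ into at most $m+1$ intervals. Hence there are real numbers $N/P\le k\le k'\le N$ such that $k'/k\ge P^{1/(m+1)}$ and no length lies strictly between $k$ and $k'$. Let $p=N/(Pkk')$, which is at most $1/k'\le1$.

Phases of length at most $k$ hold at most $Pk$ samples in total. With probability at least $3/4$, they hold at most $4pPk=4N/k'$ marks. A chain contains at most $N/k'$ other phases. Using (S8) with $S=P$, and $pN\le pPk$, we get with probability at least $1/2$
$$X\le\frac N{k'}\big(6+\log(4P)\big).$$
Now (S7) gives $\mathcal E\gtrsim LB^2\,(k'/k)/(T\log^2(4P))$.

**Part 3.** With $p=1/(2T)$ we have $\mathbb P(X=0)\ge1/2$, so $\mathcal E\gtrsim LB^2/T$. We may therefore assume that $P$ exceeds a large absolute constant.

Let $I=\lfloor\frac12\log_2P\rfloor+1$, and consider the thresholds $k=N2^{-i}$ for $0\le i<I$. Each satisfies $k\ge N/\sqrt P\ge1$. Let $\Theta(k)$ be the total length of the phases of length at most $k$. Each phase contributes at most 2 to $\sum_k\Theta(k)/k$, so some threshold has $\Theta(k)\le2Pk/I$. Fix this $k$ and let $p=NI/(Pk^2)$. Then $p\le pk\le I/\sqrt P\le1$.

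Phases of length at most $k$ hold at most $2N/k$ marks in expectation. With probability at least $3/4$ they hold at most $8N/k$.

Cut each phase of length $k'>k$ into at most $2k'/k$ segments of at most $2k$ samples each. There are at most $2T/k\le2P^{3/2}$ segments in all. A given segment holds four or more marks with probability at most $(2kp)^4\le16I^4/P^2$. For large $P$, with probability at least $3/4$ no segment does.

A chain contains at most $2N/k$ segments. Thus $\mathbb P(X\le14N/k)\ge1/2$, and (S7) gives
$$\mathcal E\gtrsim\frac{pLB^2k^2}{N^2}=\frac{LB^2I}T.\qquad\blacksquare$$

## E. Proofs in the strongly convex setting

### E.1 Making the gradient small

**Lemma S5.** *Let $F$ be $\mu$-strongly convex, with an $(L,\sigma,\vartheta)$-access with anchor $o$, and let $\kappa=L/\mu$. Given $P',N'\ge1$, put $T'=P'N'$, $Q'=\min(P',N')$ and $\eta=\kappa(1/T'+\vartheta^2)$. Let $h\ge\log_2(2T')$ be an integer, and suppose that*
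$$\kappa\Big(\frac{h^4}{N'Q'}+h\vartheta^2\Big)\le\frac1{512c_0^2}.$$
*Then, from any starting point $x$, a single-phase protocol with $2hP'$ machines and time $2hN'$ achieves*
$$\mathbb E\|F'(\hat w)\|^2\lesssim h^2\Big(\frac{\sigma^2}{T'}+\eta\|F'(o)\|^2+8^{-h}\|F'(x)\|^2\Big).$$

*Proof.* Let $I=\lceil\log_2\kappa\rceil$, which is at most $h$ because $\kappa\le T'$. Put $\mu_k=2^k\mu$. We construct points $x_0,\dots,x_I$ and functions
$$F_0=F,\qquad F_k=F_{k-1}+\frac{\mu_{k-1}}2\|\cdot-x_{k-1}\|^2 .$$
Each $F_k$ is $\mu_k$-strongly convex and $3L$-smooth, and its Bregman divergence dominates that of $F$. Adding the exact gradients of the quadratic terms gives $F_k$ a $(3L,\sigma,\vartheta)$-access with the same $\rho$ and $o$.

Let $x_k^\star$ minimize $F_k$, and put $\delta_k=F_k-\min F_k$. Taking $y=w^\star$ in (S1) for $F$ gives
$$\rho(o,x_k^\star)^2\le4L\big(\delta(o)+\delta(x_k^\star)\big).$$

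A *run on $F_k$* is an application of Proposition S3 with $P'$ new machines, time $N'$ and $\Lambda=\mu_k/(16c_0)$. The hypothesis of the lemma makes this choice valid. By strong convexity, a run from $u$ returns a point $u^+$ such that, conditionally on the past,
$$\mu_k\,\mathbb E\,\delta_k(u^+)\le\frac{\mu_k\delta_k(u)}8+\frac{\mu\,\delta(x_k^\star)}8+A,\qquad A=64c_0^2\Big(\frac{\sigma^2}{T'}+\eta\mu\,\delta(o)\Big).\tag{S9}$$
Here we used $64c_0^2\eta\le1/8$.

Obtain $x_0$ from $x$ by $h$ successive runs on $F_0$. For $k\ge1$, obtain $x_k$ from $x_{k-1}$ by one run on $F_k$. Output $\hat w=x_I$.

Write $e_k=\delta_k(x_k)$. Since $F_k\ge F_{k-1}$ with equality at $x_{k-1}$,
$$\delta_k(x_{k-1})\le e_{k-1},\qquad\delta(x_k^\star)\le\min F_k-\min F\le\sum_{i<k}e_i .$$
Let $U_k=\mu_k\mathbb Ee_k$ and $U=8^{-h}\mu\,\delta(x)+2A$. Then (S9) gives $U_0\le U$ and
$$U_k\le\frac{U_{k-1}}4+\frac18\sum_{i<k}2^{-i}U_i+A .$$
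By induction, $U_k\le U$ for all $k$.

Finally, $F'(x_I)=F_I'(x_I)-\sum_{k=1}^I\mu_{k-1}(x_I-x_{k-1})$. Therefore
$$\|F'(x_I)\|\le\|F_I'(x_I)\|+\sum_{k=1}^I\mu_k\|x_k-x_{k-1}\| .$$
Smoothness gives $\|F_I'(x_I)\|^2\le6Le_I\le6\mu_Ie_I$. Strong convexity gives
$$\mu_k\|x_k-x_{k-1}\|\le\sqrt{2\mu_ke_k}+\sqrt{2\mu_ke_{k-1}} .$$
Hence $\|F'(x_I)\|_2\lesssim h\sqrt U$. The claim follows from $\mu\,\delta\le\|F'\|^2/2$. $\blacksquare$

### E.2 Proof of Theorem 5

Hidden constants in this proof do not depend on $c$.

Let $\bar\kappa=4(\kappa+\Pi T_0)$ and $\bar L=\mu\bar\kappa$. By Lemma S1, $F$ has an $(\bar L,\sigma,\vartheta)$-access with anchor $w^\star$ and $\vartheta^2\le1/(\Pi\bar\kappa)$. By assumption, $NQ\ge\Pi\bar\kappa/4$.

Put $P'=\lfloor\varepsilon P/(32h)\rfloor$ and $N'=\lfloor\varepsilon N/(32h)\rfloor$. Both are at least 1 for large $c$, because $P\ge32h/\varepsilon$ and $N^2\ge\Pi$. Thus $T'\gtrsim\varepsilon^2T/h^2$ and $N'Q'\gtrsim\varepsilon^2NQ/h^2$. For large $c$ the hypothesis of Lemma S5 holds with $\bar L$ in place of $L$, and
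$$8^{-h}\le\eta=\bar\kappa\Big(\frac1{T'}+\vartheta^2\Big)\lesssim\frac{h^2}{\varepsilon^2\Pi}.$$
The protocol has three consecutive stages, run on disjoint sets of machines.

*Stage 1: a pilot point.* Apply Lemma S5 from $w_0$. Since $F'(o)=0$, its output $s$ satisfies $\|F'(s)\|_2^2\lesssim h^4Z/\varepsilon^2$.

*Stage 2: one large batch.* Each of $P-4hP'$ machines evaluates $N-4hN'$ fresh samples at $s$. This gives $b\ge(1-\varepsilon/8)^2T$ gradients. Let $\hat g$ be their mean, and put $\xi=\hat g-F'(s)$. Then
$$\|\xi\|_2\le\frac\sigma{\sqrt b}+\theta,\qquad\text{where }\theta^2=\frac{\mathbb E\rho(s,w^\star)^2}b .$$
By (S1), $\rho(s,w^\star)^2\le4\bar L\,\delta(s)\le2\bar\kappa\|F'(s)\|^2$. Consequently
$$\theta^2\lesssim\frac{h^4Z}{\varepsilon^2\Pi}\le\frac{\varepsilon^2Z}c,\qquad\|\hat g\|_2^2\lesssim\frac{h^4Z}{\varepsilon^2}.$$

*Stage 3: the tilted problem.* Condition on the first two stages, and let $\tilde F=F+\langle\xi,\cdot\rangle$. This function has the same Bregman divergence as $F$, and
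$$\tilde F'(u)=\hat g+F'(u)-F'(s).$$
The procedures $\Delta$ and $\mathsf G(u)=\hat g+\Delta(u,s)$ therefore give $\tilde F$ an $(\bar L,0,\vartheta)$-access with anchor $s$. Apply Lemma S5 to $\tilde F$ from $s$, and call the output $\hat w$. Since $\tilde F'(s)=\hat g$, taking expectations gives
$$\|\tilde F'(\hat w)\|_2^2\lesssim h^2\eta\,\|\hat g\|_2^2\lesssim\frac{h^8Z}{\varepsilon^4\Pi}=\frac{\varepsilon^2Z}c .$$

*Conclusion.* For large $c$ we have $\theta+\|\tilde F'(\hat w)\|_2\le\varepsilon\sqrt Z/7$. Also $\sigma/\sqrt b\le(1+\varepsilon/7)\sqrt Z$. Since $F'(\hat w)=\tilde F'(\hat w)-\xi$,
$$\mathbb E\|F'(\hat w)\|^2\le(1+2\varepsilon/7)^2Z\le(1+\varepsilon)Z .$$
Under A3 or Q1, the last assertion of Lemma S1 gives $\big\|\xi-\frac1b\sum_ig_i(w^\star)\big\|_2\le\theta$, where the sum runs over the samples of Stage 2. Together with the bound on $\theta+\|\tilde F'(\hat w)\|_2$, this proves the second claim. $\blacksquare$
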